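\documentclass{article}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage[round,authoryear]{natbib}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[linesnumbered,ruled,vlined]{algorithm2e}
\usepackage{hyperref}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}

\newcommand{\dirty}{\mathrel{\widehat<}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Extend}{\textup{\textsc{Extend}}}

\title{Sorting with Predictions, Item by Item}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Bai and Coester showed that a cheap but unreliable comparator makes it possible to sort with $O(\sum_x\log(\eta_x+2))$ exact comparisons, where $\eta_x$ counts the wrong cheap comparisons involving item $x$. We ask whether this bound holds term by term: can \emph{every} item $x$ take part in only $O(\log(\eta_x+2))$ exact comparisons? We show that it can, deterministically, in polynomial time, and without knowledge of the errors. The cheap comparator need not be transitive. In particular, a correctly predicted item is compared $O(1)$ times, however bad the predictions for the other items are. A randomized variant gives the same guarantee with high probability while using only $O(n\log^4 n)$ cheap comparisons. With $k$ cheap comparators, each item pays for the one that is best for that item, plus $O(\log^2k)$. We prove that the logarithmic dependence on $\eta_x$ is optimal for each item, and that no such deterministic guarantee exists for the displacement or one-sided errors of positional predictions.
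\end{abstract}

\section{Introduction}

Predictions can take sorting below the classical $n\log n$ barrier. In the model of \citet{BC}, an algorithm may consult a \emph{dirty} comparator, which is cheap and sometimes wrong, before it pays for a \emph{clean} comparison. If $\eta_x$ of the dirty comparisons involving item $x$ are wrong, then $O(\sum_x\log(\eta_x+2))$ clean comparisons suffice. This bound has one term per item, and it is tempting to read that term as the number of times the item is compared. The known analyses do not support this reading. A comparison has two participants, but it is charged only to the item being inserted. An item with flawless predictions may still serve as the reference for many others.

The distinction matters when comparisons consume the items. One motivation for the model is laboratory work, where a clean comparison is an experiment on two substances and uses up some of each. A small total number of experiments does not help if one sample runs out. We therefore ask whether each item can be made to pay for its own errors alone.

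The errors are unknown, which makes this a strong requirement. A flawless item may look exactly like the badly predicted items around it. Yet before comparing $x$ for the $t$th time, the algorithm must already have evidence that $\eta_x+2\ge2^{\Omega(t)}$.

We give an algorithm, Relay Sort, that meets this requirement. The usual goals of learning-augmented algorithms then hold for each item separately. An item is compared $O(1)$ times if its own predictions are correct (\emph{consistency}), it is never compared more than $O(\log n)$ times (\emph{robustness}), and in between the number grows logarithmically with its own error (\emph{smoothness}).

\subsection{Preliminaries}

Let $A$ be a set of $n$ items with an unknown linear order $<$. A clean comparison reveals the order of two items. The \emph{load} of an item is the number of clean comparisons in which it takes part. Logarithms are to base $2$.

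\paragraph{Dirty Comparisons.}
The algorithm can also query an arbitrary tournament $\dirty$ on $A$: for distinct $x,y$, exactly one of $x\dirty y$ and $y\dirty x$ holds. We write
\[
\eta_x:=\bigl|\{y\ne x\colon (x<y)\ne(x\dirty y)\}\bigr|,\qquad \lambda_x:=\log(\eta_x+2).
\]

\paragraph{Positional Predictions.}
Here each item comes with a prediction $\hat p(x)\in[n]$ of its position $p(x)$ in the sorted list. Its displacement, left and right errors are $\eta^\Delta_x:=|\hat p(x)-p(x)|$,
\[
\eta^l_x:=|\{y\colon \hat p(y)\le\hat p(x),\ y>x\}|,\qquad
\eta^r_x:=|\{y\colon \hat p(y)\ge\hat p(x),\ y<x\}|.
\]

\paragraph{Chains.}
A pair of items is \emph{resolved} if its order follows by transitivity from the clean comparisons made so far. Otherwise it is \emph{open}, and its items are \emph{open partners}. A \emph{chain} is a set without open pairs, that is, a set that has been sorted. The \emph{rank} of $x$ in a chain $Y\not\ni x$ is $|\{y\in Y\colon y<x\}|$, and its \emph{dirty rank} is $|\{y\in Y\colon y\dirty x\}|$. The two differ by at most $\eta_x$.

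Number the items of a chain $Y$ as $1,2,\dots$ in increasing order. For $t\ge0$, the \emph{layer} $Y^{(t)}$ consists of the items whose number is an odd multiple of $2^t$. The layers are disjoint, and any $2^{t+1}$ consecutive items include one from $Y^{(t)}$.

\paragraph{Tools.}
We use two published results. The first is the AKS sorting network \citep{AKS}, which has depth $O(\log m)$ on $m$ inputs and can be built in polynomial time. It sorts $m$ items with load $O(\log m)$ on each.

The second is the deterministic local lemma of \citet{CGH}, in the following special case. Consider events determined by independent fair bits, whose probabilities conditioned on any partial assignment are computable in polynomial time. Let $\Gamma(E)$ be the set of other events that share a bit with $E$. Suppose there are numbers $\xi(E)\in(0,\frac12]$ such that every event satisfies
\begin{equation}\label{eq:lll}
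\Pr[E]\le\Bigl(\xi(E)\prod_{E'\in\Gamma(E)}(1-\xi(E'))\Bigr)^{3/2}.
\end{equation}
Then an assignment avoiding all events can be found deterministically, in time polynomial in the numbers of bits and events.

\subsection{Main Results}

Our main theorem answers the question above.

\begin{thm}\label{thm:main}
Given a dirty comparator, a deterministic polynomial-time algorithm sorts $A$ so that every item $x$ has load $O(\log(\eta_x+2))$.
\end{thm}

This algorithm may query all pairs of $\dirty$. With randomization, a near-linear number of queries is enough.

\begin{thm}\label{thm:few}
There is a randomized polynomial-time algorithm that always sorts $A$ and, with probability at least $1-1/n$, makes $O(n\log^4n)$ dirty comparisons and puts load $O(\log(\eta_x+2))$ on all items $x$ simultaneously.
\end{thm}

When several predictors are available, different items may be served well by different ones. The algorithm does not need to know which.

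\begin{thm}\label{thm:multi}
Given $k\ge2$ dirty comparators with errors $\eta^1,\dots,\eta^k$, a deterministic algorithm, running in time polynomial in $n$ and $k$, sorts $A$ so that every item $x$ has load $O\bigl(\log^2k+\min_h\log(\eta^h_x+2)\bigr)$.
\end{thm}

Ordering the items by $\hat p$, with ties broken arbitrarily, gives a dirty comparator with $\eta_x\le\eta^l_x+\eta^r_x$. Theorem~\ref{thm:main} thus applies to positional predictions.

\begin{cor}\label{cor:pos}
Given positional predictions, a deterministic polynomial-time algorithm sorts $A$ so that every item $x$ has load $O(\log(\eta^l_x+\eta^r_x+2))$.
\end{cor}

The last theorem shows that the bound is tight for each item, that $\eta^l_x+\eta^r_x$ cannot be replaced by either positional measure of \citet{BC}, and that Theorem~\ref{thm:few} needs randomization.

\begin{thm}\label{thm:lower}\leavevmode
\begin{enumerate}
\item[(a)] Fix any input, any item $x$, and any randomized algorithm that always sorts correctly. There is an input with the same dirty comparator, and with errors $\eta'_x\le2\eta_x$ and $\eta'_y\le\eta_y+1$ for $y\ne x$, on which $x$ has expected load at least $\log(\eta_x+1)$.
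\item[(b)] Every deterministic sorting algorithm with positional predictions has an input on which an item with $\eta^\Delta_x=\min\{\eta^l_x,\eta^r_x\}=0$ has load at least $\log n$.
\item[(c)] Let $C$ be a constant. A deterministic algorithm that always sorts with at most $C\sum_x\lambda_x$ clean comparisons makes $\Omega(n^{1+1/C})$ dirty comparisons on some input.
\end{enumerate}
\end{thm}

\paragraph{Bounds on Global Cost.}
Summing Theorem~\ref{thm:main} over the items recovers the optimal total of $O(\sum_x\lambda_x)$ clean comparisons. More generally, suppose that comparing $x$ with $y$ costs $w_x+w_y$, as in the sum model of \citet{GK}. Then the same run costs $O(\sum_xw_x\lambda_x)$ for all nonnegative prices $w$ at once, although the algorithm never sees the prices.

\subsection{Related Works}

\paragraph{Sorting with Predictions.}
The models and error measures are those of \citet{BC}. They obtain $O(\sum_x\lambda_x)$ clean and $O(n\log n)$ dirty comparisons in expectation. With several predictors, they compete with the best single predictor. \citet{BenC} obtain the same totals for one predictor under an adversarial insertion order, through priority queues. \citet{LRSZ} earlier used predicted comparisons in generalized sorting. These works count comparisons in total or per operation, and do not bound an item's load by its error.

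\paragraph{Fragile Complexity.}
\citet{Afshani} introduced the study of load under the name \emph{fragile complexity}. Without predictions, the optimal maximum load for sorting is $\Theta(\log n)$, whereas every binary mergesort needs $\Omega(\log^2n)$. The result closest to ours is due to \citet{Bose}, who sort a sequence with $\mathrm{Inv}$ inversions with maximum load $O(\log\mathrm{Inv})$. In our terms, their dirty comparator is transitive and every item is charged for the global error $\frac12\sum_y\eta_y$. One badly misplaced item, or $n/2$ swaps of neighbors, makes this bound $\Theta(\log n)$ for all items. Theorem~\ref{thm:main} replaces $\mathrm{Inv}$ by the number of inversions that contain the item, and removes transitivity.

\paragraph{Techniques.}
Doubling search \citep{BY} from a predicted position is standard \citep{LV}. Merging through evenly spaced samples goes back to \citet{Batcher} and \citet{Cole}; our samples are disjoint layers, so that no item is sampled repeatedly. Our rounds of increasing tolerance are inspired by the Double-Hoover Sort of \citet{BC}. The screening sets of Section~\ref{sec:sort} are an error-tolerant relative of locating sets in tournaments \citep[see][]{FHP}. Section~\ref{sec:few} runs quicksort on a tournament, as in \citet{ACN}.

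\section{Merging with Dirty Comparisons}\label{sec:merge}

Relay Sort splits the input into chains and then merges them. In this section we provide the merging procedures. Their only use of the dirty comparator is the following search.

\begin{lem}\label{lem:search}
Suppose $x$ has $u$ open partners in a chain $Y\not\ni x$. Then $x$ can be \emph{located} in $Y$, meaning that all these pairs become resolved, with load $O(\min\{\lambda_x,\log(u+2)\})$ on $x$ and load at most $1$ on each open partner.
\end{lem}
\begin{proof}
In the chain of open partners, the rank and dirty rank of $x$ differ by at most $\min\{\eta_x,u\}$. Run a doubling search from the dirty rank, repeating no comparison.
\end{proof}

\subsection{Two Chains}

Locating every item of one chain in the other could overload an item that many searches visit. We avoid this by merging the layers first, from the sparsest to the densest.

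\begin{lem}\label{lem:two}
Disjoint chains $X$ and $Y$ can be merged with load $O(\min\{\lambda_x,\log(u_x+2)\})$ on every $x\in X\cup Y$, where $u_x$ is the initial number of open partners of $x$ in the other chain.
\end{lem}
\begin{proof}
Call a pair of disjoint chains $(P,Q)$ \emph{thin} if there are no three items of $P$ and three items of $Q$ with all nine pairs open. We first merge a thin pair.

Let $x$ and $y$ be the minima of $P$ and $Q$. Let $y'\in Q$ be an open partner of $x$, and let $x'\in P$ be an open partner of $y$. Then $x',y'$ is open too: knowing $x'<y'$ would resolve $x,y'$, and knowing $y'<x'$ would resolve $x',y$. By thinness, $x$ or $y$ has at most two open partners in the other chain. Remove that item and repeat, removing the rest in any order once a chain is empty. This takes no comparisons, and it orders $P\cup Q$ so that each item has at most two open partners later in the order. Now locate each item in the chain of its earlier open partners. This resolves all pairs. Each item performs one search and is visited by at most two.

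To merge $X$ and $Y$, merge $X^{(t)}$ with $Y^{(t)}$ for $t=\lceil\log n\rceil,\dots,0$, and finally merge $X$ with $Y$. Each item takes part in two of these merges, so it suffices to show that each pair is thin when its turn comes. Take $x_1<x_2<x_3$ in $X^{(t)}$ and $y_1<y_2<y_3$ in $Y^{(t)}$. There are $x^*\in X^{(t+1)}$ and $y^*\in Y^{(t+1)}$ with $x_1\le x^*\le x_3$ and $y_1\le y^*\le y_3$. The previous merge resolved $x^*,y^*$, so we know $x_1<y_3$ or $y_1<x_3$. For the final merge, argue in the same way with $x^*\in X^{(0)}$ and $y^*\in Y^{(0)}$.
\end{proof}

\subsection{Many Chains}

An item can afford only a constant number of merges that cost $\lambda_x$. The second bound in Lemma~\ref{lem:two} makes further merges cheap once the item has been located approximately.

\begin{lem}\label{lem:many}
Disjoint chains $W_1,W_2,\dots$ can be merged with load $O(\lambda_x+j^2)$ on every $x\in W_j$.
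\end{lem}
\begin{proof}
Call $W_j$ \emph{anchored} if each of its items has fewer than $2^{j+1}$ open partners in each $W_i$ with $i<j$. The chain $W_1$ is trivially anchored.

Suppose $W_1,\dots,W_m$ are anchored, and let $U_i\subseteq W_i$. A \emph{cascade} sorts $U_1\cup\dots\cup U_m$ by merging $U_i$ with $U_{i+1}\cup\dots\cup U_m$ for $i=m-1,\dots,1$. By Lemma~\ref{lem:two}, an item $x\in U_j$ receives load $O(\lambda_x)$ in step $i=j$ and load $O(j)$ in each step $i<j$. This is $O(\lambda_x+j^2)$ in total.

We anchor $W_2,W_3,\dots$ in turn. To anchor $W_m$, sort $Z_m:=\bigcup_{i<m}W_i^{(m)}$ by a cascade, and merge $W_m$ with $Z_m$. Afterwards, the open partners of $x\in W_m$ in $W_i$ are consecutive items of $W_i$ that avoid $W_i^{(m)}$. Hence there are fewer than $2^{m+1}$ of them. When all chains are anchored, a last cascade sorts their union.

As layers are disjoint, each item lies in at most one set $Z_m$. It therefore takes part in at most two cascades and at most two other merges.
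\end{proof}

\section{Sorting with Dirty Comparisons}\label{sec:sort}

Relay Sort rests on three ideas. 1)~Dirty comparisons with a sorted set $S$ can prove that an item has large error, at no load. If $S$ is well chosen, few items can fit the same position of $S$ with small error. 2)~Such a set $S$ lets us sort another set $X$ with load $O(\lambda_x)$ on all items of both. 3)~Every tournament can be partitioned into sets each of which does this job for the next, so that no item is used for long.

Section~\ref{sec:alg} presents the algorithm and Section~\ref{sec:analysis} proves Theorem~\ref{thm:main}. Sections~\ref{sec:few} and~\ref{sec:multi} treat the two variants.

\subsection{Algorithm}\label{sec:alg}

Let $s_0$ be a sufficiently large constant power of two, and let $\gamma:=4s_0+145$.

\begin{defn}
Let $S$ and $X$ be disjoint sets of items. For $x\in X$ and $L\subseteq S$, an item $z\in S$ \emph{contradicts} $(x,L)$ if exactly one of $z\dirty x$ and $z\in L$ holds. We say that $S$ \emph{screens} $X$ if, for every $L\subseteq S$ and every integer $b\ge1$, there are at most $\gamma b$ items $x\in X$ such that at most $b$ items contradict $(x,L)$.

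A \emph{relay} is a partition $A=S_0\cup\dots\cup S_r$ such that $|S_r|<s_0$, the set $S_{i+1}$ screens $S_i$ for all $i<r$, and $S_0$ screens $A\setminus S_0$.
\end{defn}

These notions depend only on $\dirty$. Algorithm~\ref{alg:relay} computes a relay and sorts each part with the help of the preceding one. It then uses $S_0$ to sort all other items together.

\begin{algorithm}[ht]
\DontPrintSemicolon
\caption{Relay Sort}\label{alg:relay}
Compute a relay $S_0,\dots,S_r$ (Lemma~\ref{lem:relay})\;
Sort $S_r$ with the AKS network\;
\lFor{$i=r-1,\dots,0$}{$\Extend(S_{i+1},S_i)$}
$\Extend(S_0,A\setminus S_0)$\;
\Return the merge of $S_0$ and $A\setminus S_0$ (Lemma~\ref{lem:two})\;
\end{algorithm}

The procedure $\Extend(S,X)$, given as Algorithm~\ref{alg:extend}, sorts $X$ using a chain $S=\{z_1<\dots<z_m\}$ that screens it. We put $z_i=-\infty$ for $i\le0$ and $z_i=\infty$ for $i>m$; locating these costs nothing. For $0\le q\le m$, let $L_q=\{z_1,\dots,z_q\}$. We say that $x$ \emph{claims $q$ with tolerance $b$} if at most $b$ items contradict $(x,L_q)$.

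\begin{algorithm}[ht]
\DontPrintSemicolon
\caption{$\Extend(S,X)$}\label{alg:extend}
\lForEach{$x\in X$}{$\hat q_x\gets$ dirty rank of $x$ in $S$}
\For{$j=0,1,2,\dots$ \textup{until all items of $X$ are accepted}}{
  $b\gets2^{2^j}$\;
  \ForEach{\textup{integer $t\ge0$ with $(2t-1)b\le m$}}{
    $K_t\gets$ the unaccepted items $x$ with $(2t-1)b\le\hat q_x<(2t+1)b$ that claim, with tolerance $b$, some $q$ with $|q-\hat q_x|\le b$\;
    Sort $K_t$ with the AKS network\;
    Locate the \emph{fences} $z_{(2t-3)b}$ and $z_{(2t+3)b}$ in $K_t$ (Lemma~\ref{lem:search})\;
    Accept the items of $K_t$ between the fences, and add them to $W_{3j+1+(t\bmod3)}$\;
  }
}
\Return the merge of $W_1,W_2,\dots$ (Lemma~\ref{lem:many})\;
\end{algorithm}

The sets $W_1,W_2,\dots$ start empty. Each round gathers the items that claim nearby ranks into small groups and checks the claims of a whole group with two searches. It is the fences that search in the group. Comparing each member of the group with the fences would overload them.

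\subsection{Complexity Analysis}\label{sec:analysis}

We first analyze $\Extend$, and then show that a relay always exists.

\begin{lem}\label{lem:extend}
If the chain $S$ screens $X$, then $\Extend(S,X)$ sorts $X$ with load $O(\lambda_x)$ on every $x\in S\cup X$.
\end{lem}
\begin{proof}
Suppose $x\in K_t$ and $x'\in K_{t'}$ are accepted in the same round, where $t'\ge t+3$. Then we know $x<z_{(2t+3)b}\le z_{(2t'-3)b}<x'$. Since each group is sorted, every $W_i$ is a chain.

Let $q_x$ be the rank of $x\in X$ in $S$. An item contradicts $(x,L_{q_x})$ exactly when its dirty comparison with $x$ is wrong. So if $b\ge\eta_x$, then $x$ claims $q_x$ and $|q_x-\hat q_x|\le b$. In that case $x$, unless already accepted, joins a group $K_t$ with
\begin{equation}\label{eq:window}
(2t-2)b\le q_x<(2t+2)b,
\end{equation}
and it is accepted. Thus $x$ is accepted in a round $j_x$ with $2^{j_x}=O(\lambda_x)$.

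The items of a group $K_t$ claim ranks in one interval of length $4b$. Fix a rank $q$ in that interval. For every $x\in K_t$, at most $5b$ items contradict $(x,L_q)$, so screening gives $|K_t|\le5\gamma b$. Round $j$ therefore puts load $O(\log b)=O(2^j)$ on $x$, and the rounds up to $j_x$ add up to $O(\lambda_x)$. The chain containing $x$ has index at most $3j_x+3$, so the final merge adds $O(\lambda_x+(j_x+1)^2)=O(\lambda_x)$.

The fences of round $j$ lie in the layer $S^{(2^j)}$. Hence an item $z\in S$ is a fence in at most one round, and for at most two groups. Its load is $O(\lambda_z)$ by Lemma~\ref{lem:search}.
\end{proof}

Say that $z\notin\{x,y\}$ \emph{separates} $x$ and $y$ if exactly one of $z\dirty x$ and $z\dirty y$ holds. For any $L$, a separator in $S$ contradicts $(x,L)$ or $(y,L)$. A screening set should therefore contain many separators of most pairs. We will select sets of separators that overlap little, using the following count.

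\begin{lem}\label{lem:count}
Let $N$ be a set of items, let $x\notin N$, and let $s\ge1$ be an integer. Fewer than $4s$ items $y\in N$ are separated from $x$ by fewer than $s$ items of $N$.
\end{lem}
\begin{proof}
Split these items $y$ into two classes according to whether $y\dirty x$. Take $y\dirty y'$ in the same class. If $y,y'\dirty x$, then $y'$ separates $x$ and $y$. If $x\dirty y,y'$, then $y$ separates $x$ and $y'$. A class of size $m$ thus satisfies $\binom m2\le m(s-1)$, so $m<2s$.
\end{proof}

\begin{lem}\label{lem:family}
For every $V\subseteq A$, we can compute from $\dirty$ in polynomial time a family $\F(V)$ of subsets of $V$ with the following properties.
\begin{enumerate}
\item[(i)] The size of each set is a power of two $s\ge s_0$, and each item lies in at most $64s^2$ sets of size $s$.
\item[(ii)] If $S\subseteq V$ contains at least a ninth of every set in $\F(V)$, then $S$ screens $V\setminus S$.
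\end{enumerate}
\end{lem}
\begin{proof}
For the powers of two $s\ge s_0$, in decreasing order, we construct graphs $H_s$ on $V$ of maximum degree at most $4s$. For $4s\ge|V|$, let $H_s$ be complete. Otherwise, let $N(x)$ denote the neighborhood of $x$ in $H_{2s}$. For each edge $xy$ of $H_{2s}$, check whether $N(x)\cup N(y)$ contains $s$ separators of $x$ and $y$. If it does, add a set of exactly $s$ of them to $\F(V)$. If it does not, keep $xy$ as an edge of $H_s$. Lemma~\ref{lem:count} with $N=N(x)$ gives the degree bound.

An item $z$ belongs to the set chosen for $xy$ only if $z$ is adjacent to $x$ or $y$ in $H_{2s}$. There are at most $(8s)^2$ such edges, which proves (i).

For (ii), fix $L\subseteq S$ and $b\ge1$. Let $K$ be the set of $x\in V\setminus S$ such that at most $b$ items contradict $(x,L)$. Any two items of $K$ have at most $2b$ separators in $S$. Let $s$ be the least power of two with $s\ge s_0$ and $s>18b$. A pair that is not an edge of $H_s$ has a set of at least $s$ separators in $\F(V)$, and hence more than $2b$ separators in $S$. So $K$ is a clique of $H_s$, and $|K|\le4s+1\le4\max\{s_0,36b\}+1\le\gamma b$.
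\end{proof}

\begin{lem}\label{lem:split}
Let $\mathcal G$ be a family of nonempty subsets of $V$, with repetitions allowed, such that
\begin{equation}\label{eq:weight}
\sum_{F\in\mathcal G\colon z\in F}e^{-|F|/40}\le\frac1{400}\qquad\text{for all }z\in V.
\end{equation}
In deterministic polynomial time, $V$ can be split into two parts that each contain at least a third of every $F\in\mathcal G$.
\end{lem}
\begin{proof}
Assign the items to the parts by fair bits. Let $E_F$ be the event that a part receives less than a third of $F$. Its conditional probabilities are binomial sums, and Hoeffding's inequality gives $\Pr[E_F]\le2e^{-|F|/18}$. Put $\xi(E_F)=e^{-|F|/40}$. By \eqref{eq:weight} and $1-\xi\ge e^{-2\xi}$, the product in \eqref{eq:lll} is at least $e^{-|F|/200}$. The right side of \eqref{eq:lll} is thus at least $e^{-0.045|F|}$. This exceeds $2e^{-|F|/18}$, because \eqref{eq:weight} forces $|F|>200$. The deterministic local lemma now applies.
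\end{proof}

\begin{lem}\label{lem:relay}
A relay can be computed in deterministic polynomial time, without clean comparisons.
\end{lem}
\begin{proof}
Let $V_0=A$. While $|V_i|\ge s_0$, split $V_i$ into $S_i$ and $V_{i+1}$ by applying Lemma~\ref{lem:split} to the family
\[
\{V_i\}\ \cup\ \F(V_i)\ \cup\ \{F\cap V_i\colon F\in\F(V_{i-1})\},
\]
where the last part is omitted for $i=0$. The previous split ensures $|F\cap V_i|\ge|F|/3$ for $F\in\F(V_{i-1})$. By Lemma~\ref{lem:family}(i), the left side of \eqref{eq:weight} is therefore at most
\begin{equation}\label{eq:sum}
e^{-s_0/40}+\sum_{s\ge s_0}64s^2\bigl(e^{-s/40}+e^{-s/120}\bigr).
\end{equation}
We fix $s_0$ so that this is at most $1/800$. Since $|V_{i+1}|\le\frac23|V_i|$, we reach a set $V_r$ with $|V_r|<s_0$, and we put $S_r=V_r$.

For $i<r$ and $F\in\F(V_i)$, the set $S_{i+1}$ contains at least a third of $F\cap V_{i+1}$, and so at least a ninth of $F$. By Lemma~\ref{lem:family}(ii), it screens $V_i\setminus S_{i+1}$, and in particular it screens $S_i$. Likewise, $S_0$ contains at least a third of every set in $\F(V_0)$, so it screens $A\setminus S_0$.
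\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Sorting $S_r$ causes constant load. After that, each item takes part in at most three calls of $\Extend$ and in the final merge. By Lemmas~\ref{lem:extend} and~\ref{lem:two}, each of these puts load $O(\lambda_x)$ on $x$. All steps run in polynomial time.
\end{proof}

\subsection{Few Dirty Comparisons}\label{sec:few}

We now prove Theorem~\ref{thm:few}. Relay Sort uses $\dirty$ for three purposes: dirty ranks, the families $\F(V)$, and claims. We replace each by a sampled version. Let $R=\Theta(\log n)$ be a power of two with a sufficiently large implied constant, so that in particular $R\ge s_0$, and let $C=2^{11}$. Below, ``with high probability'' means with failure probability $e^{-\Omega(R)}$, as given by Hoeffding's inequality. There are polynomially many such events, so they all hold with probability at least $1-1/n$.

\paragraph{Ranks.}
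To estimate the rank of $x$ in a chain $Y$, start with $J=Y$. While $|J|\ge3$, cut $J$ into three consecutive parts of nearly equal size, and sample $R$ items of the middle part with replacement. If a majority of them are $\dirty x$, discard the first part, and otherwise discard the last. Return the number of items of $Y$ that precede the final $J$. This takes $O(\log^2n)$ dirty comparisons.

If the true place of $x$ stays inside or adjacent to $J$, the estimate is off by at most $2$. Otherwise, consider the step at which this first fails. The whole middle part lies on one side of $x$, and at least half of the sampled answers are wrong. With high probability, this happens only if at least a quarter of the middle part is compared wrongly with $x$. The middle part has at least $|J|/5$ items, so $|J|\le20\eta_x$ at that step. The estimate is thus off by at most $20\eta_x+2$. We use it in place of the dirty rank, both in Lemma~\ref{lem:search} and in $\Extend$. The bounds of Section~\ref{sec:merge} are unaffected.

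\paragraph{Families.}
Perform $R$ independent runs of quicksort on $V$, using $\dirty$ and uniformly random pivots. Call the sets on which it recurses \emph{cells}, and leave cells of size at most $CR$ unsplit.

\begin{lem}\label{lem:pivot}
Fix $x\in V$, $B\subseteq V$ and $m\ge1$. In one run, the probability that some cell of size greater than $m$ contains $x$ and has its pivot in $B$ is at most $24|B|/m$.
\end{lem}
\begin{proof}
Consider a cell of size $N>CR$. If $a$ of its items $z$ each satisfy $z\dirty y$ for fewer than $N/8$ items $y$ of the cell, then $\binom a2\le aN/8$, so $a\le N/4+1$. The same holds with $\dirty$ reversed. Hence, with probability at least $1/3$, both subcells have size at most $7N/8$. For each $i\ge0$, the expected number of split cells that contain $x$ and have size in $(m(8/7)^i,m(8/7)^{i+1}]$ is therefore at most $3$. Each of them has its pivot in $B$ with probability at most $(7/8)^i|B|/m$. Sum over $i$.
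\end{proof}

The same shrinkage shows that each run has depth $O(\log n)$ with high probability. Let $H$ join two items if they share an unsplit cell in some run. Its degrees are at most $CR^2$. We carry out the construction of Lemma~\ref{lem:family} starting from $H_s=H$ at $s=CR^2/4$. This queries only pairs at distance at most two in $H$, of which there are $O(|V|R^4)$.

We also add one set for each pair $xy\notin H$. In each run, call the pivot of the last cell containing both items their \emph{splitter}. It is $x$, $y$, or a separator of the two. Apply Lemma~\ref{lem:pivot} with $m=CR$, letting $B$ consist of $x$, $y$ and their splitters from earlier runs. Conditioned on those runs, the next run has a splitter in $B$ with probability at most $1/4$. So, with high probability, every pair $xy\notin H$ has $R/2$ distinct separators that are its splitters in distinct runs. We add this set of separators to $\F(V)$. If some pair has no such set, we give up and sort $A$ with the AKS network.

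The new sets increase \eqref{eq:sum} by at most $2n^2e^{-R/240}\le1/800$, so the splits in Lemma~\ref{lem:relay} can still be found. Consequently, each call $\Extend(S,X)$ comes with a set $V\supseteq S\cup X$, one of the $V_i$, such that $S$ contains at least a ninth of every set in $\F(V)$.

\paragraph{Claims.}
For such a call, we now say that $x$ claims $q$ with tolerance $b$ if both of the following hold.
\begin{enumerate}
\item[(C1)] Among the items of $S$ that were dirty-compared with $x$ while constructing $\F(V)$, at most $b$ contradict $(x,L_q)$.
\item[(C2)] In at most $R/40$ runs, $x$ lies in a cell of size greater than $Cb$ whose pivot belongs to $S$ and contradicts $(x,L_q)$.
\end{enumerate}
Checking these conditions takes no further queries.

\begin{lem}\label{lem:claims}
With high probability, every $x\in X$ claims its true rank in every round with $b\ge\eta_x$. Each rank is claimed with tolerance $b$ by $O(b^2)$ items.
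\end{lem}
\begin{proof}
For the true rank and $b\ge\eta_x$, condition (C1) is immediate. For (C2), apply Lemma~\ref{lem:pivot} with $m=Cb$, where $B$ is the set of items of $V$ compared wrongly with $x$. This event does not depend on $S$, and it has probability at most $24/C<1/80$ in each run independently. With high probability it occurs in at most $R/40$ runs.

Let $K$ be the set of items claiming $q$. If $x,y\in K$ and $xy\notin H$, then at least $R/18$ of their chosen splitters lie in $S$. Each of these was dirty-compared with both items, and contradicts $(x,L_q)$ or $(y,L_q)$.

If $b<R/36$, this is impossible by (C1), so $K$ is a clique of $H$. The separators chosen for the edges of $H$ were also dirty-compared with both endpoints. The proof of Lemma~\ref{lem:family}(ii) therefore applies and gives $|K|\le\gamma b$.

Now let $b\ge R/36$. Since $R/18>2R/40$, condition (C2) implies that one of these splitters is the pivot of a cell of size at most $Cb$. So any two items of $K$, whether or not they are adjacent in $H$, share a cell of size at most $\max\{CR,Cb\}=O(b)$ in some run. Within a run, the cells containing a given item are nested. Hence $|K|=O(Rb)=O(b^2)$.
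\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:few}]
Acceptance is verified by clean comparisons, and every item is accepted once $b\ge n$. So the output is always sorted. Suppose that all the high-probability events hold. Then $x$ is accepted once $b\ge20\eta_x+2$, and groups have size $O(b^3)$ by Lemma~\ref{lem:claims}. The proofs of Lemma~\ref{lem:extend} and Theorem~\ref{thm:main} again give load $O(\lambda_x)$.

Since $\sum_i|V_i|\le3n$, constructing the families takes $O(n\log^4n)$ dirty comparisons. Each call of $\Extend$ creates $O(\log\log n)$ chains, so each item performs $O(\log\log n)$ searches. The rank estimates thus take $O(n\log^2n\log\log n)$ dirty comparisons.
\end{proof}

\subsection{Multiple Predictors}\label{sec:multi}

We return to the deterministic algorithm. With $k$ comparators, an item may qualify for $k$ groups in one round. We let it narrow these down by a binary search, which is carried out in batches to protect the items of $S$.

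\begin{proof}[Proof of Theorem~\ref{thm:multi}]
In this proof, let $\eta_x=\min_h\eta_x^h$ and $\lambda_x=\log^2k+\log(\eta_x+2)$.

Lemma~\ref{lem:search} remains true. Take the distinct values among $0$, $u$ and the $k$ dirty ranks. Find by binary search two consecutive values that enclose the true rank, and run doubling searches from both in alternation. One of the two is within $\min\{\eta_x,u\}$ of the true rank. Lemmas~\ref{lem:two} and~\ref{lem:many} follow as before.

In Lemma~\ref{lem:relay}, use the families of all $k$ comparators together. This multiplies \eqref{eq:sum} by at most $k$, so $s_0=O(\log k)$ suffices. The partition is then a relay for every comparator. For $b\ge k$, the screening bound $4\max\{s_0,36b\}+1$ is still $O(b)$.

In $\Extend$, start at the first round $j$ with $2^j\ge c\log^2k$, where $c$ is a large constant. In a given round, call $t$ a \emph{candidate} of $x$ if some comparator would put $x$ into $K_t$. Each item has at most $k$ candidates, and each $t$ is a candidate of $O(kb)$ items. If $b\ge\eta_x$, then some candidate $t^*$ of $x$ satisfies \eqref{eq:window}.

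We prune the candidates in phases. In a phase, every item $x$ with more than ten candidates takes its median candidate $t$. It learns its order relative to some $z_i$ with $2tb<i\le(2t+1)b$, in a way described below. All these $z_i$ are items of $S$, because $x$ has a candidate larger than $t$. By \eqref{eq:window}, $x<z_i$ implies $t^*\le t+1$, and $x>z_i$ implies $t^*\ge t$. Discard the candidates excluded in this way. Out of $a>10$ candidates at most $a/2+2$ remain, so $O(\log k)$ phases suffice. Then $x$ joins the groups of its at most ten remaining candidates, and the round continues as before. If several groups accept $x$, we keep it in only one.

To carry out a phase, divide the items with median $t$ into as few batches of size at most $g=ck^22^j$ as possible. Sort each batch with the AKS network. Then locate in it an item $z_i\in S^{(j)}$ with $2tb<i\le(2t+1)b$ that has not served a batch before. This range contains $b/2^{j+1}$ items of $S^{(j)}$. All phases together need $O((kb/g+1)\log k)$ of them, which is fewer when $c$ is large.

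Each item of $S$ now performs at most one additional search. The load on $x\in X$ in round $j$ is $O(\log k\log g+\log(kb))=O(2^j)$. Since $t^*$ is never discarded, $x$ is accepted in a round with $2^j=O(\lambda_x)$. The rest of the proof of Theorem~\ref{thm:main} is unchanged.
\end{proof}

\section{Lower Bounds}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
(a) Choose $\eta_x+1$ consecutive positions of the sorted list that include the position of $x$. Move $x$ to a uniformly random one of them, keeping $\dirty$ and the order of the other items. This reverses at most $\eta_x$ pairs, all containing $x$, which gives the bounds on $\eta'$. Only clean comparisons involving $x$ distinguish these inputs. For fixed random bits of the algorithm, their outcomes form a prefix code for $\eta_x+1$ equally likely inputs. The average length of such a code is at least $\log(\eta_x+1)$, so one of the inputs has at least this expected load.

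(b) Let $\hat p(x)=1$ for all $x$. The predictions then carry no information, while the minimum item has $\eta^\Delta_x=\eta^r_x=0$. By \citet[Theorem~2 and its proof]{Afshani}, every deterministic algorithm that finds the minimum can be forced to put load at least $\lceil\log n\rceil$ on the minimum.

(c) Suppose the algorithm never makes more than $Q$ dirty comparisons. Fix any dirty comparator. By the decision tree bound, some true order requires at least $\log n!$ clean comparisons. Now correct every dirty comparison that this run did not query. The run stays the same, and $\sum_x\eta_x\le2Q$. By concavity,
\[
n\log(n/e)\le\log n!\le C\sum_x\log(\eta_x+2)\le Cn\log(2Q/n+2),
\]
so $Q=\Omega(n^{1+1/C})$.
\end{proof}

\section{Limitations and Future Work}

Relay Sort inherits large constants from the AKS network and the local lemma, and we make no claim about its practical performance. Some ingredient of this strength is needed, since Theorem~\ref{thm:main} contains deterministic sorting with maximum load $O(\log n)$ as a special case. We have only bounded the running time by a polynomial. It is open whether Theorem~\ref{thm:few} can be achieved with $O(n\log n)$ dirty comparisons and time, as is possible for the total number of clean comparisons. Finally, for $k\le n$ predictors, the argument of Theorem~\ref{thm:lower}(a), with one predictor for each of $k$ positions of $x$, shows that an additive $\log k$ is necessary. We do not know whether the $\log^2k$ in Theorem~\ref{thm:multi} can be lowered to match it.

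\end{document}
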